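# A-Stability and the Curse of Dimensionality for Time-Stepping Operators of the Heat Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error bounds for learned time-stepping operators depend on the maximum-norm Lipschitz constant of the underlying scheme. We determine how this constant, taken over all step sizes and all numbers of steps, depends on the space dimension $d$ for Runge–Kutta discretizations of the Dirichlet heat equation. Although the Laplacian has real spectrum, the answer is decided by A-stability. For a method with stability angle $\alpha<\pi/2$, the constant is $(\sin\alpha)^{-d/2+o(d)}$. For an A-stable method, it has exact order $d^{\beta}$ with an explicit exponent $\beta\in[0,1/4]$. For $N$ steps of the Crank–Nicolson method, the exact order is $\min\{N^{1/2},d^{1/4}\}$. These estimates hold on every smooth bounded domain, uniformly in the domain. They rest on a sharp inequality for the heat semigroup: on every open set, its maximum norm at complex time $z$ is at most $(|z|/\operatorname{Re}z)^{d/2}$, which is its value on $\mathbb R^d$. As an application, we find the worst-case accumulation of one-step errors for a learned Crank–Nicolson operator.

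## 1. Introduction

Parabolic equations with many space variables arise in stochastic control, finance and statistical physics, and they are a principal target of solvers based on neural networks. One approach trains a network to imitate a single step of a classical scheme and then applies it repeatedly. Chen, Krishnan and Yang [6] analyze this approach for schemes that are discrete in time only. Their generalization bounds involve the Lipschitz constant of one step, and their bound on the accumulated error involves powers of that constant. The curse of dimensionality (CoD) that they study concerns the number of coordinates used to encode a function. The space dimension could still enter through the Lipschitz constants.

Consider the forced heat equation of [6, Section 4],
$$
\partial_tu=\Delta u+f(x)\quad\text{in } D\subseteq\mathbb R^d,\qquad u=0\quad\text{on }\partial D .
$$
Write $H=-\Delta$. A Runge–Kutta method with step size $\tau$ gives the time-stepping operator
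$$
\Phi_\tau(u)=r(\tau H)u+u_f, \tag{1.1}
$$
where $r(\lambda)$ is a rational approximation of $e^{-\lambda}$ and $u_f$ does not depend on $u$. We ask the following question.

> How does the maximum-norm Lipschitz constant of $\Phi_\tau^N$ depend on $d$, and for which methods is it free of the CoD?

In $L^2$ the constant is at most one whenever $|r|\le1$ on $[0,\infty)$. For the implicit Euler method the same is true in the maximum norm. For other methods the question appears not to have been studied.

Maximum-norm stability in a fixed dimension is classical. Serdyukova's bound for the one-dimensional Crank–Nicolson difference scheme was sharpened in [2, 12]. Stability for general sectorial operators was proved in [8, 16] and refined in [1]. We recall this estimate in (5.1). It is expressed through a resolvent bound outside a sector of fixed angle less than $\pi/2$, and for the Laplacian that bound is exponentially large in $d$. For arbitrary contraction semigroups, Brenner and Thomée [3] proved the bound $CN^{1/2}$ for A-stable methods. It is independent of $d$, but unbounded in $N$.

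The heat semigroup at complex times has also been studied extensively [5, 7, 10, 15]. Bounds of the form $C(|z|/\operatorname{Re}z)^{d/2+\varepsilon}$ hold under general Gaussian estimates [5], with $C$ depending on the dimension. Vogt [17] obtained real-time estimates with nearly optimal dependence on $d$. Our question requires a complex-time bound with no loss in $d$.

**Main Contributions:** Let $K(D)$ be the supremum of the Lipschitz constants of $\Phi_\tau^N$ over $\tau$ and $N$.

- On every open set, $\|e^{-zH}\|_{\infty\to\infty}\le(|z|/\operatorname{Re}z)^{d/2}$, with equality on $\mathbb R^d$ (Theorem 3.2).
- For every A-stable method, $K(D)$ has exact order $d^\beta$, where $\beta\in[0,1/4]$ is read off from $r$ on the imaginary axis (Theorem 4.5).
- For every method with stability angle $0<\alpha<\pi/2$, we have $K(D)^{1/d}\to(\sin\alpha)^{-1/2}$ (Theorem 5.2).

Thus a method with a positive stability angle avoids the CoD in this sense if and only if it is A-stable.

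The imaginary axis enters through concentration of measure. Under the heat kernel at time $t$, the variable $|x|^2/(2d)$ equals $t$ up to a relative error of order $d^{-1/2}$. In this variable, diffusion in high dimension resembles transport at unit speed, whose generator has imaginary spectrum. Lemma 4.1 makes the comparison quantitative.

**Organization:** Section 2 sets up the problem. Section 3 proves the complex-time inequality. Sections 4 and 5 treat the two classes of methods. Section 6 concerns the accumulation of learning errors, and Section 7 lists open questions.

## 2. Problem Formulation

Throughout, $D$ is either a smooth bounded domain in $\mathbb R^d$ or $\mathbb R^d$ itself. The space $C_0(\bar D)$ consists of the continuous functions vanishing on $\partial D$, or at infinity, and $\|\cdot\|$ is the operator norm on this space. We write $X\lesssim Y$ if $X\le CY$, where $C$ depends only on $r$ and on fixed cutoff functions. In particular, **$C$ never depends on $d$, $D$, $\tau$ or $N$.** We write $X\asymp Y$ if $X\lesssim Y\lesssim X$.

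### 2.1. Problem

By (1.1), the Lipschitz constant of $\Phi_\tau^N$ is $\|r(\tau H)^N\|$. We study
$$
L_N(D)=\sup_{\tau>0}\|r(\tau H)^N\|,\qquad K(D)=\sup_{N\ge0}L_N(D).
$$
On $\mathbb R^d$ the norm does not depend on $\tau$, by scaling.

### 2.2. Assumptions

The following assumption is in force throughout.

**Assumption 2.1 (Consistency and sectorial stability).** The function $r$ is rational with real coefficients, and $r(\lambda)=1-\lambda+O(\lambda^2)$ at the origin. Moreover, $|r|\le1$ on a sector $|\arg\lambda|\le\theta$ with $\theta>0$.

The largest such $\theta$ is the *stability angle* $\alpha$. The expansion at the origin forces $\alpha\le\pi/2$. The method is *A-stable* if $\alpha=\pi/2$.

### 2.3. Comparison with the Whole Space

It suffices to prove lower bounds on $\mathbb R^d$.

**Lemma 2.2.** For every $D$ and $N$, we have $L_N(D)\ge L_N(\mathbb R^d)\ge1$.

*Proof.* Assume $0\in D$. A dilation identifies $\tau H$ with the Dirichlet operator $H_\tau$ on $\tau^{-1/2}D$. Regard $R_\tau=(1+H_\tau)^{-1}$ as a contraction on $L^2(\mathbb R^d)$, by restriction and extension by zero. For $\phi\in C_c^\infty(\mathbb R^d)$ and small $\tau$, we have $R_\tau(1-\Delta)\phi=\phi$. By density, $R_\tau\to(1-\Delta)^{-1}$ strongly as $\tau\to0$.

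On $[0,\infty)$, the function $r^N$ is a uniform limit of polynomials in $(1+\lambda)^{-1}$. Hence
$$
r(H_\tau)^Nv\to r(-\Delta)^Nv\quad\text{in }L^2(\mathbb R^d),\qquad v\in C_c(\mathbb R^d). \tag{2.1}
$$
The maximum norm is lower semicontinuous under $L^2$ convergence, which gives the first inequality. The second holds because $r(-\Delta)^N$ is convolution with a measure of total mass $r(0)^N=1$. ∎

## 3. The Heat Semigroup in Complex Time

In this section $H$ is the Dirichlet operator on an arbitrary open set $U\subseteq\mathbb R^d$. Suppose first that $U$ is bounded. Fix a point of $U$, take it as the origin, and let $p_t$ be the heat kernel based there. Then
$$
0\le p_t(y)\le(4\pi t)^{-d/2}e^{-|y|^2/(4t)} ; \tag{3.1}
$$
see [10]. For $\operatorname{Re}z>0$, put $p_z=e^{-(z-t)H}p_t$ with any $t\in(0,\operatorname{Re}z)$. This function belongs to $\operatorname{dom}H\subset H_0^1(U)$, depends holomorphically on $z$, and satisfies $(e^{-zH}v)(0)=\int p_zv$.

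We begin with an energy estimate along a path of complex times. Its case $\gamma=0$ is a standard Gaussian-weight estimate; compare [11]. We retain the gradient term, and will then choose a curved path along which nothing is lost.

**Lemma 3.1.** Let $z(s)$, $a(s)$, $\gamma(s)$ be $C^1$ functions on an interval, with $a$ and $\gamma$ real, $\operatorname{Re}z>0$, and $\xi:=\operatorname{Re}z'>0$. Suppose that
$$
a'+\frac{4a^2|z'|^2}{\xi}+4\xi\gamma^2=0. \tag{3.2}
$$
Then $E(s)=\int_Ue^{2a(s)|y|^2}|p_{z(s)}(y)|^2\,dy$ satisfies $E'\le-4d\,\xi\gamma E$.

*Proof.* Write $z'=\xi+i\eta$, $\phi=a|y|^2$, $u=p_{z(s)}$ and $v=e^\phi u$. Since $\partial_su=z'\Delta u$ and $e^{2\phi}u\in H_0^1(U)$,
$$
\tfrac12E'=a'\int|y|^2|v|^2-\operatorname{Re}\Big(z'\int\nabla u\cdot\nabla(e^{2\phi}\bar u)\Big).
$$
The last integrand is
$$
|\nabla v|^2-|\nabla\phi|^2|v|^2+2i\,\nabla\phi\cdot\operatorname{Im}(\bar v\nabla v).
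$$
For $w=e^{-i\eta\phi/\xi}v\in H_0^1(U)$, we have
$$
\xi|\nabla w|^2=\xi|\nabla v|^2+\frac{\eta^2}{\xi}|\nabla\phi|^2|v|^2-2\eta\,\nabla\phi\cdot\operatorname{Im}(\bar v\nabla v).
$$
Combining these identities with (3.2) gives
$$
\tfrac12E'=-\xi\int|\nabla w|^2+\Big(a'+\frac{4a^2|z'|^2}{\xi}\Big)\int|y|^2|w|^2
=-\xi\int\big(|\nabla w|^2+4\gamma^2|y|^2|w|^2\big).
$$
An integration by parts shows that the last integral equals $\int|\nabla w+2\gamma yw|^2+2d\gamma\int|w|^2$. It is therefore at least $2d\gamma E$. ∎

**Theorem 3.2.** For every open set $U\subseteq\mathbb R^d$, every $z$ with $\operatorname{Re}z>0$, and every $v\in L^2(U)\cap L^\infty(U)$,
$$
\|e^{-zH}v\|_\infty\le\Big(\frac{|z|}{\operatorname{Re}z}\Big)^{d/2}\|v\|_\infty .
$$
For $U=\mathbb R^d$, the constant equals the operator norm.

*Proof.* Let $U$ be bounded, and denote the given time by $z_*$. By (3.1) and complex conjugation, we may assume $\kappa:=\tan(\arg z_*)>0$. For $0<s\le\kappa$, put
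$$
P=1+\kappa s,\qquad S=1+s^2,\qquad Q=2P-S=1+2\kappa s-s^2\ge1,
$$
and
$$
z(s)=\frac{ks(1+is)}{Q},\qquad a(s)=\frac{Q}{8ksP},\qquad\gamma(s)=\frac{aQ}{S}.
$$
We choose $k>0$ so that $z(\kappa)=z_*$.

Differentiation gives $z'=k(S+2isP)/Q^2$, so $\xi=kS/Q^2>0$. Since $1/a=8(\operatorname{Re}z+\kappa\operatorname{Im}z)$,
$$
\Big(\frac1a\Big)'=\frac{8k(S+2\kappa sP)}{Q^2}.
$$
On the other hand, using $Q=2P-S$,
$$
\frac{4|z'|^2}{\xi}+\frac{4\xi\gamma^2}{a^2}=\frac{4k(S^2+4s^2P^2+Q^2)}{SQ^2}=\frac{8k(S+2\kappa sP)}{Q^2}.
$$
Thus (3.2) holds. Moreover,
$$
\xi\gamma=\frac1{8sP}=\frac18\Big(\log\frac sP\Big)'.
$$

Fix a small $\varepsilon>0$. Apply Lemma 3.1 on $[\varepsilon,\kappa]$ to the shifted path $z(s)-i\operatorname{Im}z(\varepsilon)$, which has the same derivative. It shows that $(s/P)^{d/2}E(s)$ is nonincreasing. The shifted path starts at the real time $t=k\varepsilon/Q(\varepsilon)$, and $a(\varepsilon)\le1/(8t)$. Hence (3.1) gives $E(\varepsilon)\le(4\pi t)^{-d/2}$, and
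$$
\Big(\frac{\kappa}{1+\kappa^2}\Big)^{d/2}E(\kappa)\le\Big(\frac{Q(\varepsilon)}{4\pi kP(\varepsilon)}\Big)^{d/2}.
$$
Let $\varepsilon\to0$. Since $a(\kappa)=1/(8k\kappa)$ and $U$ is bounded, we obtain
$$
\int_Ue^{|y|^2/(4k\kappa)}|p_{z_*}|^2\,dy\le\Big(\frac{1+\kappa^2}{4\pi k\kappa}\Big)^{d/2}.
$$
The reciprocal of the weight has integral $(4\pi k\kappa)^{d/2}$ over $\mathbb R^d$. By the Cauchy–Schwarz inequality,
$$
\|p_{z_*}\|_1\le(1+\kappa^2)^{d/4}=\Big(\frac{|z_*|}{\operatorname{Re}z_*}\Big)^{d/2}.
$$
The base point was arbitrary, so the theorem follows for bounded $U$.

A general $U$ is an increasing union of bounded open sets. Their semigroups converge strongly in $L^2$ by monotone convergence of quadratic forms, and the bound passes to the limit. On $\mathbb R^d$, the kernel $(4\pi z)^{-d/2}e^{-|y|^2/(4z)}$ has $L^1$ norm exactly $(|z|/\operatorname{Re}z)^{d/2}$. ∎

**Corollary 3.3.** For every $D$ and $t>0$, we have $\|tHe^{-tH}\|\le\sqrt{e(d+2)/2}$.

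*Proof.* Cauchy's estimate on the circle $|z-t|=t\sin\theta$ gives the bound $(\cos\theta)^{-d/2}/\sin\theta$. Take $\sin^2\theta=2/(d+2)$ and use $(1+2/d)^{d/4}\le\sqrt e$. ∎

**Remark 3.4.** Theorem 3.2 also holds for $H+V$ with a bounded potential $V\ge0$. Indeed, (3.1) remains true, and $\frac12E'$ acquires only the nonpositive term $-\xi\int V|w|^2$.

## 4. A-Stable Methods

In this section $\alpha=\pi/2$ and $N\ge1$. We write $\rho(y)=r(iy)$ for real $y$.

### 4.1. The Growth Exponent

Call $y_0\in\mathbb R$ a *contact point* if $|\rho(y_0)|=1$. At such a point $r'(iy_0)\ne0$, since otherwise $r$ would take values of modulus greater than one nearby in the right half-plane. As $|\rho|$ is maximal at $y_0$,
$$
\rho(y_0+h)=\rho(y_0)\exp\big(-ibh+\psi(h)\big),\qquad b\in\mathbb R\setminus\{0\}, \tag{4.1}
$$
where $\psi$ is analytic and vanishes to some exact order $\mu\ge2$. The order is finite because $\rho$ is rational.

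If $|\rho|\not\equiv1$, then $-\operatorname{Re}\psi(h)\asymp h^q$ for small real $h$, with an even integer $q\ge\mu$. If $|\rho|\equiv1$, we put $q=\infty$. The origin is always a contact point. There $b=1$, and $\mu-1$ is the order of $r$ as an approximation of $e^{-\lambda}$.

When $|r(\infty)|=1$, the same argument applied to $r(1/\lambda)$ gives
$$
\rho(y)=r(\infty)\exp\big(ib_\infty/y+O(y^{-2})\big),\qquad b_\infty\in\mathbb R\setminus\{0\}, \tag{4.2}
$$
with an exponent analytic in $1/y$. In this case we set $\beta=1/4$.

When $|r(\infty)|<1$, there are finitely many contact points, each with its own $\mu$ and $q$. We then set
$$
\beta_0=\frac{q-\mu}{4(q-1)}\bigg|_{y_0=0},\qquad
\beta_1=\max_{y_0\ne0}\frac{q-\mu}{4q},\qquad
\beta=\max\{\beta_0,\beta_1\}<\frac14, \tag{4.3}
$$
with $\beta_1=0$ if the origin is the only contact point.

### 4.2. Comparison with Transport

Let $\mathcal A$ be the Banach algebra of transforms $F(y)=\int_{\mathbb R}e^{-iyt}m(dt)$ of finite complex measures, with norm $\|F\|_{\mathcal A}=|m|(\mathbb R)$. This norm is invariant under dilations. For fixed $D$ and $\tau$, define the seminorm
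$$
[F]=\Big\|\int_{[0,\infty)}e^{-t\tau H}\,m(dt)\Big\| .
$$
We write $[F]_*$ when $D=\mathbb R^d$ and $\tau=1$.

Suppose that $F(y)=G(iy)$, where $G$ is rational and bounded on the right half-plane. We call such an $F$ a *rational symbol*. By partial fractions, $m$ is a multiple of $\delta_0$ plus a decaying exponential polynomial on $t>0$, and $[F]=\|G(\tau H)\|$. In particular, $[\rho^N]=\|r(\tau H)^N\|$.

We use two classical tools; see [4, Chapter 1]. The first is the Carlson–Beurling inequality
$$
\|F\|_{\mathcal A}\lesssim\|F\|_2^{1/2}\,\|(e^{it_0y}F)'\|_2^{1/2},\qquad F\in H^1(\mathbb R),\ t_0\in\mathbb R. \tag{4.4}
$$
For the second, let $F\in\mathcal A$ equal $|F|e^{i\varphi}$ on an interval $I$ of length $Y$, with $\varphi$ smooth. Then
$$
|F|\gtrsim1\ \text{ and }\ |\varphi''|\gtrsim\nu Y^{-2}\ \text{ on } I\quad\Longrightarrow\quad\|F\|_{\mathcal A}\gtrsim\nu^{1/2}. \tag{4.5}
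$$
Indeed, van der Corput's lemma gives $|\int_Ie^{-iyt-i\varphi}dy|\lesssim Y\nu^{-1/2}$ for all real $t$. Hence $Y\lesssim\int_IFe^{-i\varphi}dy\lesssim Y\nu^{-1/2}\|F\|_{\mathcal A}$.

The dimension enters this section only through the next lemma.

**Lemma 4.1.**

(a) For $F\in\mathcal A$, we have $[F]\le\|F\|_{\mathcal A}$. For $F\in C_c^\infty(\mathbb R)$, we have $[(yF)']\le4\sqrt d\,\|F\|_{\mathcal A}$.

(b) There is an absolute constant $C_0$ such that, if $F$ is a rational symbol or lies in $C_c^\infty(\mathbb R)$, then
$$
[F]_*\ge|m|\big([0,\infty)\big)-C_0d^{-1/2}\|yF'\|_{\mathcal A}.
$$

*Proof.* (a) The first bound follows from $\|e^{-tH}\|\le1$. If $F\in C_c^\infty$, then $m$ has a Schwartz density $g$, and $(yF)'$ is the transform of $-tg'(t)$. Integration by parts gives
$$
-\int_0^\infty te^{-t\tau H}g'(t)\,dt=\int_0^\infty(1-t\tau H)e^{-t\tau H}g(t)\,dt .
$$
Apply Corollary 3.3 and $1+\sqrt{e(d+2)/2}\le4\sqrt d$.

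(b) Write $m=m_0\delta_0+g(t)\,dt$, and let $p_t$ be the free heat kernel. The norm of a convolution operator is the total variation of its kernel, so
$$
[F]_*=|m_0|+\Big\|\int_0^\infty g(t)p_t\,dt\Big\|_{L^1(\mathbb R^d)}.
$$
The map $x\mapsto\log(|x|^2/(2d))$ sends $p_t\,dx$ to the law of $\log t+Z$, where $de^Z$ is chi-squared with $d$ degrees of freedom. The mean of $Z$ is $(\log\Gamma)'(d/2)-\log(d/2)$, and its variance is $(\log\Gamma)''(d/2)$. Both are $O(1/d)$, so $\mathbb E|Z|\le C_0d^{-1/2}$.

Put $M(s)=e^sg(e^s)$. Taking the image of a measure cannot increase its total variation. Therefore
$$
[F]_*\ge|m_0|+\|\mathbb E\,M(\cdot-Z)\|_1\ge|m_0|+\|M\|_1-\mathbb E|Z|\,\|M'\|_1 .
$$
Here $\|M\|_1=\int_0^\infty|g|$ and $\|M'\|_1=\int_0^\infty|(tg)'|$. Since $(tg)'$ has transform $-yF'$, the claim follows. ∎

The following local estimates are of the type developed in [3, 4, 14]. We include the short proof.

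**Lemma 4.2.** Let $y_0$ be a contact point, and put $Y=N^{-1/q}$ and $\nu=NY^\mu=N^{1-\mu/q}$. Let $\chi$ be smooth and supported in a sufficiently small neighborhood of $y_0$. For $j=0,1$, the function $F_j=(y-y_0)^j\chi\rho^N$ satisfies
$$
\|(e^{iNby}F_j)'\|_2\lesssim\nu Y^{j-1/2},\qquad\|F_j\|_{\mathcal A}\lesssim Y^j\nu^{1/2}.
$$
If $\chi=1$ near $y_0$, then also $\|\chi\rho^N\|_{\mathcal A}\gtrsim\nu^{1/2}$.

*Proof.* For $q<\infty$, we have $|\rho(y_0+h)|^N\le e^{-cNh^q}$ on the support of $\chi$. For each fixed $n\ge0$, the $L^2$ norm of $h^n\rho^N$ on this support is thus $\lesssim Y^{n+1/2}$. This also holds for $q=\infty$, where $Y=1$. Since $|\psi'(h)|\lesssim|h|^{\mu-1}$ and $\nu\ge1$, the upper bounds follow from (4.1) and (4.4).

If $\mu=q$, then $\nu=1$, and $\|F_0\|_{\mathcal A}\ge|F_0(y_0)|=1$. If $\mu<q$, the leading coefficient of $\psi$ is purely imaginary. Apply (4.5) on $\varepsilon Y\le h\le2\varepsilon Y$, for a small fixed $\varepsilon$. On this interval $|F_0|\gtrsim1$ and $N|\operatorname{Im}\psi''|\gtrsim\nu Y^{-2}$. ∎

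### 4.3. Lipschitz Estimates

**Proposition 4.3.** For every $D$ and $N$, we have $L_N(D)\lesssim\min\{N^{1/2},d^\beta\}$.

*Proof.* Let $\chi\in C_c^\infty$ be supported where $y\rho\rho'\ne0$, and put $\tilde\chi=\chi\rho/\rho'$. Then $N\chi\rho^N=(\tilde\chi\rho^N)'-\tilde\chi'\rho^N$. Lemma 4.1(a) gives
$$
[\chi\rho^N]\le\min\Big\{\|\chi\rho^N\|_{\mathcal A},\ \frac{4\sqrt d}{N}\big(\|y^{-1}\tilde\chi\rho^N\|_{\mathcal A}+\|\tilde\chi'\rho^N\|_{\mathcal A}\big)\Big\}. \tag{4.6}
$$
We also note that, if $\omega$ ranges over a geometric progression of ratio two in $(0,N]$, then
$$
\sum_\omega\omega^{1/2}\min\{1,\sqrt d/\omega\}\lesssim\min\{N^{1/2},d^{1/4}\}. \tag{4.7}
$$

Fix a smooth function $\vartheta$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. For a small $\delta=\delta(r)$, put $\chi_0(y)=\vartheta(y/\delta)$ and $\chi_\infty(y)=1-\vartheta(\delta y)$. By compactness,
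$$
1=\chi_0+\chi_\infty+\sum_l\chi_l
$$
with finitely many $\chi_l\in C_c^\infty$. Each $\chi_l$ is supported either in $\{|\rho|<1\}$ or in a small neighborhood of a nonzero contact point.

Let $\eta_Y(y)=\vartheta(y/Y)-\vartheta(2y/Y)$. We call $\chi$ a *bump at scale $Y$* if it is supported in $Y/2\le|y|\le2Y$ and satisfies $|\chi|+Y|\chi'|\lesssim1$.

*Step 1: intermediate frequencies.* If $\chi_l$ is supported in $\{|\rho|<1\}$, then (4.4) gives $\|\chi_l\rho^N\|_{\mathcal A}\lesssim1$. Otherwise, Lemma 4.2 and (4.6) give
$$
[\chi_l\rho^N]\lesssim N^{(1-\mu/q)/2}\min\{1,\sqrt d/N\}\le\min\{N^{1/2},d^{(1-\mu/q)/4}\}.
$$

*Step 2: low frequencies.* Here $\mu$ and $q$ refer to the origin. Let $Y$ range over the numbers $2^{-j}\delta$ with $j\ge0$, and let $Y_0$ be the largest of them with $NY_0^\mu\le1$. Then
$$
\chi_0=\vartheta(\cdot/Y_0)+\sum_{Y_0<Y\le\delta}\eta_Y.
$$
Apply (4.4) with $t_0=N$. It gives $\|\vartheta(\cdot/Y_0)\rho^N\|_{\mathcal A}\lesssim1$. For any bump $\chi$ at a scale $Y$ occurring in the sum, it gives
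$$
\|\chi\rho^N\|_{\mathcal A}\lesssim(NY^\mu)^{1/2}e^{-cNY^q},
$$
where the exponential factor is omitted if $q=\infty$.

The function $\rho/\rho'$ is analytic at zero. For $\chi=\eta_Y$, both $Yy^{-1}\tilde\chi$ and $Y\tilde\chi'$ are therefore bumps at scale $Y$. With $\omega=NY$, estimate (4.6) yields
$$
[\eta_Y\rho^N]\lesssim(NY^\mu)^{1/2}e^{-cNY^q}\min\{1,\sqrt d/\omega\}. \tag{4.8}
$$
Since $NY^\mu\le\omega$, summing by (4.7) gives $[\chi_0\rho^N]\lesssim\min\{N^{1/2},d^{1/4}\}$.

If $|r(\infty)|<1$, put $\sigma=4\beta_0<1$. Then $NY^\mu=\omega^\sigma(NY^q)^{1-\sigma}$, so the right side of (4.8) is at most
$$
d^{\sigma/4}\,(NY^q)^{(1-\sigma)/2}e^{-cNY^q}.
$$
Summation over the dyadic scales gives $[\chi_0\rho^N]\lesssim d^{\beta_0}$.

*Step 3: high frequencies.* As $\rho$ is rational and bounded,
$$
|\rho(y)-r(\infty)|\lesssim|y|^{-1},\qquad|\rho'(y)|\lesssim|y|^{-2},\qquad|\rho''(y)|\lesssim|y|^{-3}. \tag{4.9}
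$$
Suppose that $|r(\infty)|<1$. Then $|\rho|$ is bounded by a constant less than one on the support of $\chi_\infty$. Applying (4.4) to $\chi_\infty(\rho^N-r(\infty)^N)$ shows that $\|\chi_\infty\rho^N\|_{\mathcal A}\lesssim1$.

Suppose now that $|r(\infty)|=1$. Let $Y$ range over the numbers $2^j/\delta$ with $j\ge0$, and let $Y_1$ be the smallest of them with $Y_1\ge N$. Then
$$
\chi_\infty=\big(1-\vartheta(\cdot/Y_1)\big)+\sum_{1/\delta<Y\le Y_1}\eta_Y .
$$
The function $(1-\vartheta(\cdot/Y_1))(\rho^N-r(\infty)^N)$ is supported in $|y|\ge Y_1$. It is $O(Y_1/|y|)$, and its derivative is $O(Y_1/y^2)$. By (4.4) and dilation invariance, $\|(1-\vartheta(\cdot/Y_1))\rho^N\|_{\mathcal A}\lesssim1$.

For $Y$ in the sum, put $\omega=N/Y\in(1/2,N]$. By (4.4) and (4.9), every bump $\chi$ at scale $Y$ satisfies $\|\chi\rho^N\|_{\mathcal A}\lesssim\omega^{1/2}$. By (4.2), $\rho/\rho'$ is $y^2$ times an analytic function of $1/y$. For $\chi=\eta_Y$, both $Y^{-1}y^{-1}\tilde\chi$ and $Y^{-1}\tilde\chi'$ are therefore bumps. Thus (4.6) gives
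$$
[\eta_Y\rho^N]\lesssim\omega^{1/2}\min\{1,\sqrt d/\omega\}.
$$
Summing by (4.7) and combining the three steps proves the proposition. ∎

When $|r(\infty)|<1$, Steps 1 and 3 together with Lemma 4.2 also show that
$$
[(1-\chi_0)\rho^N]\lesssim d^{\beta_1},\qquad\|\rho^N\|_{\mathcal A}\asymp N^\ell,\qquad\ell:=\max_{y_0}\tfrac12(1-\mu/q)\ge2\beta_1. \tag{4.10}
$$
The maximum is over all contact points. The lower bound uses $\|\chi\rho^N\|_{\mathcal A}\le\|\chi\|_{\mathcal A}\|\rho^N\|_{\mathcal A}$.

**Proposition 4.4.** We have $K(\mathbb R^d)\gtrsim d^\beta$. If $|\rho|\equiv1$, then $L_N(\mathbb R^d)\gtrsim\min\{N^{1/2},d^{1/4}\}$ for every $N$.

*Proof.* Since $L_N(\mathbb R^d)\ge1$, we may assume that $d$ is large. Below, $\varepsilon>0$ is small and depends only on $r$. The constants $c$ and $C$ do not depend on $\varepsilon$.

*Case 1: $|r(\infty)|=1$.* Assume that either $|\rho|\equiv1$ or $N\ge d$. Put
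$$
\omega=\varepsilon\min\{N,\sqrt d\},\qquad Y=N/\omega\ge1/\varepsilon .
$$
It suffices to prove $L_N(\mathbb R^d)\gtrsim\omega^{1/2}$, and we may assume $\omega\ge1/\varepsilon$. Define
$$
G(\lambda)=\frac{\lambda^3}{(1+\lambda)^4},\qquad W(y)=\rho(Yy)^N,\qquad F(y)=G(iy)W(y).
$$
Since $(1-\Delta)^{-1}$ is a contraction, $\|G(-\Delta)\|\le8$. Hence $[F]_*\le8L_N(\mathbb R^d)$.

By (4.9), $|W'|\le C\omega y^{-2}$ and $|W''|\le C(\omega^2y^{-4}+\omega|y|^{-3})$. For $j\le2$, the $j$th derivative of $G(iy)$ is bounded by $C|y|^{3-j}(1+|y|)^{-4}$. Consequently,
$$
|yF'|\le\frac{C\omega}{1+|y|},\qquad|(yF')'|\le\frac{C\omega^2}{1+|y|},
$$
and (4.4) gives $\|yF'\|_{\mathcal A}\le C\omega^{3/2}$.

By (4.2), the phase of $F$ on $[1,2]$ has second derivative $\omega\big(2b_\infty y^{-3}+O(1/Y)\big)+O(1)$. Its modulus is at least $c\omega$ when $\varepsilon$ is small. Also $|F|\ge c$ on $[1,2]$. This is clear if $|\rho|\equiv1$. Otherwise it follows from $\log|W|=O(N/Y^2)$ and $N/Y^2=\omega^2/N\le1$.

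Now (4.5) and Lemma 4.1(b) give
$$
8L_N(\mathbb R^d)\ge c\,\omega^{1/2}-Cd^{-1/2}\omega^{3/2}\ge(c-C\varepsilon)\,\omega^{1/2}.
$$

*Case 2: $|r(\infty)|<1$ and $\beta_0\le\beta_1$.* The function $y\rho'$ is a rational symbol. By (4.10),
$$
\|y(\rho^N)'\|_{\mathcal A}\le N\|y\rho'\|_{\mathcal A}\|\rho^{N-1}\|_{\mathcal A}\le CN^{1+\ell}.
$$
For $N=\lfloor\varepsilon\sqrt d\rfloor$, Lemma 4.1(b) gives $[\rho^N]_*\ge(c-C\varepsilon)N^\ell\gtrsim d^{\beta_1}$.

*Case 3: $|r(\infty)|<1$ and $\beta_0>\beta_1$.* Use the notation of Lemma 4.2 at the origin. Let $F=\chi_0\rho^N$, and let $g$ be the density of its measure. That lemma gives
$$
\|g\|_1\ge c\,\nu^{1/2},\qquad
\|yF'\|_{\mathcal A}\le\|y\chi_0'\rho^N\|_{\mathcal A}+N\|y\chi_0(\rho'/\rho)\rho^N\|_{\mathcal A}\le CNY\nu^{1/2}.
$$
By the Cauchy–Schwarz inequality and Plancherel's theorem,
$$
\int_{-\infty}^0|g|\le N^{-1/2}\|(t-N)g\|_2\le CN^{-1/2}\nu Y^{-1/2}=C\nu^{1/2}Y^{(\mu-1)/2}.
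$$
Choose $N=\lfloor(\varepsilon\sqrt d)^{q/(q-1)}\rfloor$. Then $NY\le\varepsilon\sqrt d$, and $Y\to0$ as $d\to\infty$. For large $d$, Lemma 4.1(b) therefore gives $[F]_*\gtrsim\nu^{1/2}\asymp d^{\beta_0}$. By (4.10),
$$
[\rho^N]_*\ge[F]_*-Cd^{\beta_1}\gtrsim d^{\beta_0}.
$$
This completes the proof. ∎

**Theorem 4.5.** Let $r$ be A-stable. Let $\beta=1/4$ if $|r(\infty)|=1$, and let $\beta$ be given by (4.3) otherwise. Then, for every $d$ and $D$,
$$
K(D)\asymp d^{\beta}.
$$
If $|r(iy)|\equiv1$, as for the Crank–Nicolson method, then for every $N\ge1$,
$$
L_N(D)\asymp\min\{N^{1/2},d^{1/4}\}.
$$
The implied constants depend only on $r$.

*Proof.* Combine Propositions 4.3 and 4.4 with Lemma 2.2. ∎

In particular, $K(D)$ is bounded independently of $d$ exactly when $|r(\infty)|<1$ and $\mu=q$ at every contact point. Since $q$ is even, this never happens when $r$ has even order.

The table lists the exponents of some standard methods. In its first three rows, $1-|\rho(y)|^2$ is a positive multiple of $y^q$ divided by a positive polynomial (see [13, Sections IV.3–IV.5]). The origin is therefore the only contact point.

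| Method | $(\mu,q)$ at the origin | Order of $K(D)$ |
|---|---|---|
| Radau IIA with $s$ stages, including implicit Euler | $(2s,2s)$ | $1$ |
| Lobatto IIIC with $s\ge2$ stages | $(2s-1,2s)$ | $d^{1/(8s-4)}$ |
| TR-BDF2 | $(3,4)$ | $d^{1/12}$ |
| Gauss with $s$ stages, and Crank–Nicolson ($s=1$) | $(2s+1,\infty)$ | $d^{1/4}$ |

**Remark 4.6.** For the Crank–Nicolson method, $r(\tau H)=2R-I$, where $R=(1+\tau H/2)^{-1}$ has a nonnegative integrable kernel. Hence $\|r(\tau H)\|=1+2\|R\|>1$, and Lemma 2.2 gives $L_1(D)=3$. The eigenfunction argument in [6, Section 4.2] establishes nonexpansiveness in $L^2$, but not in the maximum norm as stated there. The one-step Lipschitz continuity needed in that paper remains valid with the constant $3$.

## 5. Methods That Are Not A-Stable

Now let $0<\alpha<\pi/2$. We use the stability theorem of [8, 16] in the form given by [1, (2.8) and Theorem 3.6]. If $0<\theta<\alpha$ and $A$ is a sectorial operator of angle less than $\theta$ on a Banach space, then
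$$
\sup_{\tau,N}\|r(\tau A)^N\|\le C(r,\theta)\sup_{\theta\le|\arg\lambda|\le\pi}\|\lambda(\lambda-A)^{-1}\|. \tag{5.1}
$$
For the lower bound, we show that a pole in the right half-plane forces an exponentially large norm, even in the presence of other poles.

**Lemma 5.1.** Let $G(\lambda)=c_0+\sum_{j=1}^Jc_j(\lambda+a_j)^{-1}$, where $c_1,\dots,c_J\ne0$ and the $a_j\in\mathbb C\setminus(-\infty,0]$ are distinct. Suppose that $\max_j\arg a_j=\pi-\theta$ with $0<\theta<\pi/2$. Then there is $c_G>0$ such that, on $\mathbb R^d$ and for all large $d$,
$$
\|G(-\Delta)\|\ge c_G(\sin\theta)^{-d/2}.
$$

*Proof.* Constants in this proof depend on $G$. Let $p_z$ be the free heat kernel. The kernel of $(a-\Delta)^{-1}$ is $k_a=\int e^{-az}p_z\,dz\in L^1(\mathbb R^d)$. The integral is taken over a ray from the origin on which $\operatorname{Re}z>0$ and $\operatorname{Re}(az)>0$. For real $s$,
$$
\int p_z(x)|x|^{2is}dx=(4z)^{is}\frac{\Gamma(d/2+is)}{\Gamma(d/2)},\qquad\int e^{-az}z^{is}dz=\Gamma(1+is)a^{-1-is}.
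$$
Testing the kernel against $|x|^{2is}$ gives
$$
\|G(-\Delta)\|\ge\Big\|\sum_{j=1}^Jc_jk_{a_j}\Big\|_1\ge\frac{|\Gamma(d/2+is)|}{\Gamma(d/2)}\,|\Gamma(1+is)|\,\Big|\sum_{j=1}^Jc_ja_j^{-1-is}\Big|. \tag{5.2}
$$
As $s\to+\infty$, the last sum is $e^{(\pi-\theta)s}(T(s)+o(1))$, where
$$
T(s)=\sum_{\arg a_j=\pi-\theta}\frac{c_j}{a_j}\,|a_j|^{-is}.
$$
The frequencies of $T$ are distinct. Its mean square over any interval of length $B$ is therefore a fixed positive number plus $O(1/B)$, uniformly in the position of the interval. Hence we can choose $s=\frac d2\cot\theta+O(1)$ with $|T(s)|\ge c>0$.

For this $s$, Stirling's formula gives
$$
\log\frac{|\Gamma(d/2+is)|}{\Gamma(d/2)}=-\frac d2\log\sin\theta-\Big(\frac\pi2-\theta\Big)s+O(1).
$$
Also $|\Gamma(1+is)|^2=\pi s/\sinh\pi s\ge e^{-\pi s}$. The three exponential factors in $s$ cancel in (5.2), which proves the lemma. ∎

**Theorem 5.2.** Suppose that $0<\alpha<\pi/2$. For every sequence of domains $D_d\subseteq\mathbb R^d$ as in Section 2,
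$$
\lim_{d\to\infty}K(D_d)^{1/d}=(\sin\alpha)^{-1/2}.
$$

*Proof.* For the upper bound, fix $0<\theta'<\theta<\pi/2$. If $\theta\le\arg\lambda\le\pi$, then
$$
(H-\lambda)^{-1}=\int e^{\lambda z}e^{-zH}dz
$$
along the ray $\arg z=\pi/2-\theta'$. On this ray $\operatorname{Re}(\lambda z)=-|\lambda z|\sin(\arg\lambda-\theta')$. Theorem 3.2 gives
$$
\|\lambda(H-\lambda)^{-1}\|\le\frac{(\sin\theta')^{-d/2}}{\min\{\sin(\theta-\theta'),\sin\theta'\}}.
$$
The same bound holds for $\bar\lambda$. In particular, $H$ is sectorial of angle zero. For $\theta<\alpha$, estimate (5.1) yields $\limsup K(D_d)^{1/d}\le(\sin\theta')^{-1/2}$. Let $\theta'\uparrow\alpha$.

For the lower bound, fix $\alpha<\theta<\pi/2$. Since $r$ has real coefficients, the open set $\{1<|r|<\infty\}$ meets the sector $-\theta<\arg\lambda<0$. Choose $\lambda_0$ in this intersection so that $\zeta=r(\lambda_0)$ is not a critical value of $r$.

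The function $G=(\zeta-r)^{-1}$ is finite on $[0,\infty]$ and has simple poles, one of which is $\lambda_0$. Thus Lemma 5.1 applies with an angle smaller than $\theta$. On the other hand, the Neumann series gives
$$
\|G(-\Delta)\|\le\sum_{N\ge0}|\zeta|^{-N-1}L_N(\mathbb R^d)\le\frac{K(\mathbb R^d)}{|\zeta|-1}.
$$
By Lemma 2.2, $\liminf K(D_d)^{1/d}\ge(\sin\theta)^{-1/2}$. Let $\theta\downarrow\alpha$. ∎

The exponential rate thus depends on the method only through its stability angle. When $\alpha$ is close to $\pi/2$ the base is close to one, and the exponential factor is significant only in very high dimension.

**Remark 5.3 (Multistep methods).** The lower bound extends to linear multistep methods
$$
\sum_{j=0}^k(A_j+\tau B_jH)u^{n+j}=0,\qquad A_k=1,\quad B_k>0,
$$
whose characteristic polynomials $A(\zeta)$ and $B(\zeta)$ are coprime. Let $\alpha$ be the largest angle such that $A+\lambda B$ has no zero in $|\zeta|>1$ whenever $|\arg\lambda|\le\alpha$, and suppose that $0<\alpha<\pi/2$. Assume that $\|u^n\|_\infty\le K_d\max_{j<k}\|u^j\|_\infty$ for all solutions on $\mathbb R^d$.

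Take $\tau=1$ and the starting values $0,\dots,0,(1+B_kH)^{-1}v$. For $|\zeta|>1$, the recurrence gives
$$
\big(A(\zeta)+B(\zeta)H\big)\sum_{n\ge0}\zeta^{-n-1}u^n=v.
$$
Given $\theta\in(\alpha,\pi/2)$, choose $\lambda_0$ with $-\theta<\arg\lambda_0<0$ such that $A+\lambda_0B$ has a zero $\zeta$ with $|\zeta|>1$. Then $\|(H-\lambda_0)^{-1}\|\le|B(\zeta)|K_d/(|\zeta|-1)$. Lemma 5.1 gives
$$
\liminf_{d\to\infty}K_d^{1/d}\ge(\sin\alpha)^{-1/2}.
$$
By Dahlquist's barrier [9], no linear multistep method of order greater than two is A-stable. For BDF5 and BDF6 the angles are about $51.84^\circ$ and $17.84^\circ$ [13], so the bases are about $1.13$ and $1.81$.

## 6. Global Error Accumulation

Let $\Phi_{\mathrm{NN}}$ be a learned approximation of $\Phi_\tau$. Starting from $v^0=u^0$, let $u^{n+1}=\Phi_\tau(u^n)$ and $v^{n+1}=\Phi_{\mathrm{NN}}(v^n)$. The one-step errors along the computed trajectory are $w^n=\Phi_{\mathrm{NN}}(v^n)-\Phi_\tau(v^n)$. By (1.1),
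$$
v^N-u^N=\sum_{j=0}^{N-1}r(\tau H)^j\,w^{N-1-j}. \tag{6.1}
$$
Let $\mathcal E_N(D)$ be the supremum of the maximum norm of this sum over all $\tau>0$ and all sequences $(w^n)$ in the unit ball of $C_0(\bar D)$. One-step errors of size at most $\varepsilon$ then produce a global error of at most $\mathcal E_N(D)\,\varepsilon$.

**Proposition 6.1.** For every $D$ and $N\ge1$,
$$
\sum_{j=0}^{N-1}L_j(\mathbb R^d)\le\mathcal E_N(D)\le\sum_{j=0}^{N-1}L_j(D).
$$
Consequently, $\mathcal E_N(D)\lesssim N\min\{N^{1/2},d^\beta\}$ for every A-stable method. For the Crank–Nicolson and Gauss methods,
$$
\mathcal E_N(D)\asymp N\min\{N^{1/2},d^{1/4}\}.
$$

*Proof.* The upper bound follows from the triangle inequality. For the lower bound, choose real functions $w^{N-1-j}\in C_c(\mathbb R^d)$ of norm at most one such that $(r(-\Delta)^jw^{N-1-j})(0)$ is arbitrarily close to $L_j(\mathbb R^d)$. On $\mathbb R^d$, the sum (6.1) with $\tau=1$ is continuous, and its value at the origin is arbitrarily close to $\sum_jL_j(\mathbb R^d)$. Dilation, (2.1) and lower semicontinuity transfer this bound to $D$. The remaining assertions follow from Propositions 4.3 and 4.4. ∎

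For Crank–Nicolson, iterating the one-step Lipschitz constant as in [6, Section 6] would give the factor $(3^N-1)/2$. Proposition 6.1 replaces it by the exact order. The result concerns errors along the computed trajectory. Bounding those errors from training data is a separate problem.

## 7. Future Work and Conclusion

For the heat equation, the dependence of maximum-norm Lipschitz constants on the dimension is governed by the stability function away from the real axis. A-stable methods lose an explicit power of $d$, at most $d^{1/4}$. Methods with stability angle $\alpha<\pi/2$ lose an exponential factor with base $(\sin\alpha)^{-1/2}$. Neither rate depends on the domain.

Several questions remain open. Theorem 5.2 does not identify the subexponential factor, and for multistep methods we have proved only the lower bound. Our operators are discrete in time only, and a spatial discretization may change the rates. Finally, for reaction–diffusion equations, a direct Gronwall argument places $K(D)$ in an exponent. It would be useful to know whether A-stable methods retain polynomial dependence on $d$ for every globally Lipschitz reaction term.
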